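# A Short Proof of the Augmented Krylov Bound for Value Function Approximation in MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Petrik stated a bound on the Bellman residual of a basis made of Krylov vectors and eigenvectors of the transition matrix. The bound is the larger of two Chebyshev terms. We derive it from the normal equations of the least-squares problem, using the parallelogram law and the Cauchy–Schwarz inequality. The proof constructs no approximating vector and needs no projection matrices or complex analysis. It also shows that the first term alone is a bound, for any choice of eigenvectors. Finally, two small examples settle how the original statement must be read and show a gap in its original proof.

## 1 Introduction

Large Markov Decision Processes (MDPs) are often solved by restricting the value function to the span of a few basis vectors. The quality of the solution then depends on the basis, which one would like to construct automatically. Eigenvectors of a graph Laplacian were suggested for this purpose in [Mahadevan, 2005]. Later, [Petrik, 2007] proposed combining eigenvectors of the transition matrix with Krylov vectors. The main theorem of that paper, Theorem 4.1, bounds the approximation error of the combined basis. Our aim is a simpler proof of this theorem.

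Throughout, the policy is fixed. It has an $n\times n$ stochastic transition matrix $P$ and a reward vector $r\in\mathbb R^n$, and the discount satisfies $0<\gamma<1$. We write $A=I-\gamma P$. This matrix is invertible because $\|\gamma P\|_\infty<1$, and the value function is $v=A^{-1}r$. A star denotes the conjugate transpose, and $\kappa(X)=\|X\|_2\|X^{-1}\|_2$.

The usual way to bound a minimal residual is to build a good approximation and estimate its error. We work with the minimal residual itself. It is orthogonal to the eigenvectors in the basis, so their eigenvalues drop out of the calculation.

Section 2 recalls the theorem and the earlier arguments. Section 3 derives the two elementary facts that we need, and Section 4 combines them to prove the bound. The examples in Section 5 are not used in the proof.

## 2 Augmented Krylov Bases

In this section we recall the setting of [Petrik, 2007] and review the closest work. Assume that $A=XSX^{-1}$, where $S=\operatorname{diag}(s_1,\dots,s_n)$ and $X$ has columns $x_1,\dots,x_n$. These columns are also eigenvectors of $P$. For $m\ge1$, the basis is $K_m\cup U$, where

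$$K_m=\{r,Pr,\dots,P^{m-1}r\},\qquad U=\{x_1,\dots,x_k\}.$$

Petrik takes $U$ to be the top eigenvectors of $P$, while we allow any ordering. As in his proof, $\tilde v$ minimizes $\|r-Ay\|_2$ over all $y$ in the span of the basis. The coefficients are real if $U$ is real, and complex otherwise.

Let $C_m$ be the Chebyshev polynomial of the first kind of degree $m$. The filled ellipse with center $c$, foci $c\pm d$, and major semi-axis $a\ge|d|>0$ is

$$E(c,d,a)=\{s\in\mathbb C:\ |c-s-d|+|c-s+d|\le 2a\}.$$

We allow complex $c$ and $d$, so the ellipse may have any position and orientation. When $a=|d|$, it is a segment.

The bound printed in [Petrik, 2007], where the focal distances are positive, is

$$\|r-A\tilde v\|_2\le\max\left\{\kappa(X)\frac{C_m(a_1/d_1)}{C_m(c_1/d_1)},\ \phi\,\frac{C_m(a/d)}{C_m(c/d)}\right\}.\tag{2.1}$$

Here $E(c,d,a)$ contains all the eigenvalues of $A$, and $E(c_1,d_1,a_1)$ contains the "lower" $n-k$ of them. The constant $\phi$ is the maximum of $\|XTX^{-1}x\|_2$ over unit vectors $x\perp U$, where $T$ is diagonal with $k$ ones followed by zeros.

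Three conventions are implicit in (2.1), and Section 5 shows that it is false without any one of them:

- **(a)** The reward is scaled so that $\|r\|_2\le1$.
- **(b)** "Lower" refers to the ordering for $P$. That is, the eigenvalues meant are $s_{k+1},\dots,s_n$.
- **(c)** The denominators are taken in absolute value. This changes nothing in the usual case of an ellipse centered on the real axis and lying to the right of the origin.

Petrik's proof splits $r$ with the orthogonal projection $P_U$ onto the span of $U$ and arrives at

$$\min_{\deg p\le m,\ p(0)=1}\|p(A)(I-P_U)r\|_2.\tag{2.2}$$

The eigenvector expansion of $(I-P_U)r$ can still involve $x_1,\dots,x_k$, which accounts for $\phi$ and the second ellipse. The step from (2.2) to (2.1) is only sketched. As we show in Section 5, it cannot be completed, because (2.2) may exceed the right side of (2.1).

The simplest valid route that we know in the literature comes from linear solvers. For real positive eigenvalues, [Morgan, 1995] builds an approximation by choosing a Chebyshev polynomial for the Krylov part and then solving for the eigenvector coefficients that cancel $k$ components of the residual. His argument extends to ellipses by the estimate in [Saad, 2003], which uses the Joukowski mapping of circles onto ellipses and the maximum modulus principle. An ellipse bound for GMRES applied to a projected singular system is given in [Yeung *et al.*, 2010] and restated in [Yeung *et al.*, 2016, Theorem 2]. Bounds with a single Chebyshev term are therefore known in that field, and our contribution is the proof.

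## 3 Analysis

In this section we derive one fact about the residual and one about Chebyshev polynomials.

### 3.1 Normal Equations

Let $e=r-A\tilde v$. Since $\tilde v$ solves a least-squares problem, $e^*Ay=0$ for every $y$ in the span of the basis. This span contains $x_j/s_j$ for $j\le k$, the vectors $A^{i-1}r=(I-\gamma P)^{i-1}r$ for $1\le i\le m$, and $\tilde v$. These three choices of $y$ give, in turn,

$$e^*x_j=0\quad(j\le k),\qquad e^*A^ir=0\quad(1\le i\le m),\qquad e^*r=\|e\|_2^2.\tag{3.1}$$

We will use the last two relations to insert a polynomial in $A$ into $e^*r$. This device is taken from [Faber *et al.*, 2013, Eq. (2.1)], where it is combined with Cauchy–Schwarz to compare unaugmented GMRES for a matrix and its transpose.

### 3.2 Chebyshev Polynomials

The polynomial $C_m$ is defined by

$$C_m\!\left(\frac{w+w^{-1}}2\right)=\frac{w^m+w^{-m}}2\qquad(w\neq0).$$

It is increasing on $[1,\infty)$, because $w+w^{-1}$ and $w^m+w^{-m}$ both increase for real $w\ge1$.

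Any $z\in\mathbb C$ can be written as $(w+w^{-1})/2$ by solving a quadratic equation. Then $z\pm1=(w\pm1)^2/(2w)$, and the parallelogram law gives the classical focal identity

$$|z-1|+|z+1|=\frac{|w-1|^2+|w+1|^2}{2|w|}=|w|+|w|^{-1}.$$

Hence, for every $z\in\mathbb C$,

$$|C_m(z)|\le\frac{|w|^m+|w|^{-m}}2=C_m\!\left(\frac{|z-1|+|z+1|}2\right).\tag{3.2}$$

## 4 Approximation Bounds

In this section we prove the bound, using only (3.1) and (3.2).

**Theorem 4.1.** *Let $A=I-\gamma P=XSX^{-1}$ be diagonalizable, and let $U=\{x_1,\dots,x_k\}$ be any set of columns of $X$. Suppose that $E(c_1,d_1,a_1)$ contains the remaining eigenvalues $s_{k+1},\dots,s_n$, and that $C_m(c_1/d_1)\ne0$. Then the minimal Bellman residual for the basis $K_m\cup U$ satisfies*

$$\|r-A\tilde v\|_2\le\kappa(X)\,\frac{C_m(a_1/|d_1|)}{|C_m(c_1/d_1)|}\,\|r\|_2.\tag{4.1}$$

For $\|r\|_2\le1$, the right side is at most the first term of the maximum in (2.1). Petrik's theorem follows, whatever the values of $\phi$, $a$, $c$, and $d$.

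*Proof.* Let $q(s)=C_m\big((c_1-s)/d_1\big)$. For $j>k$, the number $z=(c_1-s_j)/d_1$ satisfies $2\le|z-1|+|z+1|\le2a_1/|d_1|$, because $s_j$ lies in the ellipse. So $|q(s_j)|\le C_m(a_1/|d_1|)$ by (3.2) and the monotonicity of $C_m$.

Write $r=\sum_jb_jx_j$, where $b=X^{-1}r$. By (3.1),

$$q(0)\,\|e\|_2^2=e^*q(A)r=\sum_{j>k}q(s_j)\,(e^*x_j)\,b_j.\tag{4.2}$$

The Cauchy–Schwarz inequality now gives

$$|C_m(c_1/d_1)|\,\|e\|_2^2\le C_m(a_1/|d_1|)\,\|X^*e\|_2\,\|X^{-1}r\|_2\le C_m(a_1/|d_1|)\,\kappa(X)\,\|e\|_2\,\|r\|_2.$$

If $e=0$ there is nothing to prove. Otherwise, divide by $|C_m(c_1/d_1)|\,\|e\|_2$. □

The same proof bounds the error in the value function. Let $\bar v$ be the orthogonal projection of $v$ onto the span of the basis. Then $v-\bar v$ is orthogonal to $U$, to $A^iv=A^{i-1}r$ for $1\le i\le m$, and to $\bar v$. So (3.1) holds with $(v-\bar v,\,v)$ in place of $(e,\,r)$, and

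$$\|v-\bar v\|_2\le\kappa(X)\,\frac{C_m(a_1/|d_1|)}{|C_m(c_1/d_1)|}\,\|v\|_2.$$

## 5 Examples

In this section we verify the claims made in Section 2 about the original statement and its proof. Both examples use $\gamma=\frac12$, $U=\{x_1\}$, and $m=1$, so that $C_m(z)=z$.

**The conventions are necessary.** Consider the random walk on a corridor of three cells,

$$P=\frac12\begin{pmatrix}1&1&0\\1&0&1\\0&1&1\end{pmatrix}.$$

It has orthonormal eigenvectors $x_1,x_2,x_3$ proportional to $(1,1,1)$, $(1,0,-1)$, and $(1,-2,1)$. The corresponding eigenvalues of $A$ are $\frac12,\frac34,\frac54$. Thus $\kappa(X)=1$ and $\phi=0$. Take $r=t(x_2+x_3)/\sqrt2$ with $t>0$. Both $r$ and $Ar$ are orthogonal to $x_1$, so

$$\|r-A\tilde v\|_2^2=\|r\|_2^2-\frac{(r^*Ar)^2}{\|Ar\|_2^2}=\frac{t^2}{17}.$$

- **(a)** With the segment $E(1,\frac14,\frac14)=[\frac34,\frac54]$, the right side of (2.1) is $\frac14$. This fails for $t=2$. Theorem 4.1 gives $t/4$, close to the true value $t/\sqrt{17}$.
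- **(b)** The two smallest eigenvalues of $A$ lie in $E(\frac58,\frac18,\frac18)$. Using this segment with $t=1$ would give the false bound $1/\sqrt{17}\le\frac15$.
- **(c)** With $E(-1,3,3)=[-4,2]$ and no absolute values, the right side of (2.1) would be $\max\{-3,0\}=0$.

**The quantity (2.2) can be too large.** Let

$$P=\begin{pmatrix}1&0\\1&0\end{pmatrix},\qquad x_1=\frac1{\sqrt2}\begin{pmatrix}1\\1\end{pmatrix},\qquad x_2=\begin{pmatrix}0\\1\end{pmatrix},\qquad r=x_1-\sqrt2\,x_2.$$

Then $s_1=\frac12$ and $s_2=1$. The unit vector $r$ spans $U^\perp$ and $XTX^{-1}r=x_1$, so $\phi=1$. Take $E(1,\varepsilon,\varepsilon)$ for the first ellipse and $E(\frac34,\frac14,\frac14)$ for the second. For small $\varepsilon>0$, the right side of (2.1) is $\max\{\kappa(X)\varepsilon,\frac13\}=\frac13$. Since $Ar=r-x_1/2$, however, (2.2) equals

$$\min_\beta\|r-\beta Ar\|_2=\min_\beta\sqrt{|1-\beta|^2+|\beta|^2/4}=\frac1{\sqrt5}>\frac13.$$

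The true residual is zero, because $r$ and $x_1$ span $\mathbb R^2$. So (2.1) holds here, but it cannot be obtained by estimating (2.2).

## 6 Discussion

We reduced the augmented Krylov bound to the identity (4.2) and the pointwise inequality (3.2). Compared with [Petrik, 2007], the proof removes the projection $P_U$, the constant $\phi$, the second ellipse, and the cited results on matrix functions and Chebyshev approximation. It also reaches a stronger conclusion.

The route through [Morgan, 1995] and [Saad, 2003] is closer to ours, and we share with it the eigenvector expansion and the choice of polynomial. The saving there is smaller and consists of three steps. We do not build an approximation or solve for its eigenvector coefficients, since the unwanted terms in (4.2) are already zero. We do not need to recover a real approximation when the polynomial is complex, since $q$ appears only inside an inner product. Finally, we do not map curves or invoke the maximum modulus principle, since (3.2) treats boundary points, interior points, and segments alike.

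Like the original theorem, ours assumes a fixed policy, a diagonalizable transition matrix, and exact eigenvectors. With approximate eigenvectors, the terms with $j\le k$ would return to (4.2) and would have to be estimated separately.
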